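\documentclass[preprint]{elsarticle}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{defn}[thm]{Definition}
\newdefinition{exmp}[thm]{Example}
\newproof{proof}{Proof}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{Optimal Complex Frames for Any Fixed Number of Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For each fixed $m\ge3$ we prove sharp lower bounds on the worst-case error
caused by $m$ erasures in a Parseval frame of $n$ vectors in $\mathbb{C}^k$,
when the dimension and the redundancy are large. The optimal constant changes
at $n\asymp k^{3/2}$. Below this threshold it is attained by frames built from
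cube roots of unity. Above it, and up to $n=k^2$, it is attained by frames built
from primitive eighth roots of unity. Among equal-norm frames the first bound
holds with no error term, and equality characterizes the equiangular tight
frames whose Seidel matrices can be switched to have entries $z$ with $z^3=-1$.
This gives infinitely many exactly optimal equal-norm frames for every $m$.
\end{abstract}

\maketitle

\section{Introduction}

Which Parseval frames suffer least when $m$ of their coefficients are lost?
For one erasure the answer is the equal-norm frames \cite{CK}. For two it is the
equiangular tight frames (ETFs), when they exist \cite{HP}. Strohmer and Heath
\cite{SH} reported numerical evidence that certain conference matrix frames are
optimal for three erasures, and Bodmann and Paulsen \cite{BP} used graphs to
compare real ETFs under $m$ erasures. Hoffman and Solazzo \cite{HS} showed that
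complex ETFs of the same size can have different errors for three erasures.
They also classified the ETFs for which all sets of three erasures are equally
harmful, and showed that, apart from one $(4,2)$-frame, no non-trivial one keeps
this property for four. So the principle that settles $m=1,2$, that the best
frames equalize all errors, cannot settle the general problem.

In this paper we solve the problem asymptotically for large redundancy, and
exactly for an infinite family of parameters among equal-norm frames. Write the
worst-case error of a frame of $n$ vectors in $\mathbb{C}^k$ as
$k/n+Lc_{n,k}$, where $c_{n,k}$ is the modulus of the inner products in an ETF.
Every ETF has $L\le m-1$. The relevant constants turn out to be
\[
\lambda_{m,p}=\sin\frac{\pi}{p}\,\cot\frac{\pi}{pm}-\cos\frac{\pi}{p},
\qquad p=2,3,4,
\]
which are about $0.637m$, $0.827m$ and $0.900m$ for large $m$. We prove that,
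as $k\to\infty$, all Parseval frames satisfy
\[
L\ge\lambda_{m,3}-o(1)\ \text{ if } n/k\to\infty,\qquad
L\ge\lambda_{m,4}-o(1)\ \text{ if } n/k^{3/2}\to\infty .
\]
In infinitely many dimensions the first bound is sharp up to $n=k^{3/2}$ and the
second up to $n=k^2$. For equal-norm frames we remove the $o(1)$ from the first
bound and find all cases of equality. The same proof shows that $\lambda_{m,2}$
is the least value of $L$ among large non-trivial ETFs, and that it is attained
only by the frames classified in \cite{HS}.

For comparison, the trace argument used in compressed sensing gives a lower
bound of order only $\sqrt m$ for the two-sided analogue of $L$
\cite[Theorem 10.8]{FR}. Several of our tools are borrowed. Positivity of
entrywise powers underlies the higher Welch bounds \cite{DHC}. Transitive
submatrices are extracted by Ramsey's theorem in \cite{HS}, and the passage to a
limit below is a version of that step. The exact result follows the stability
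method of extremal graph theory \cite{Sim}, with a counting argument in the
style of \cite{CGW}. All the frames in our examples are known. What is new is
their optimality.

Section 2 fixes notation and recalls the facts we use. Section 3 contains the
examples, the theorems and their proofs.

\section{Preliminaries}

An {\bf $(n,k)$-frame} is a Parseval frame $F=\{f_a\}_{a=1}^n$ for
$\mathbb{C}^k$. We assume $n>k$. If $V$ is its analysis operator, then $P=VV^*$
is an orthogonal projection of rank $k$. Put
\[
\gamma=\frac kn,\qquad c=c_{n,k}=\sqrt{\frac{k(n-k)}{n^2(n-1)}}.
\]
Throughout, $m\ge3$ is fixed and $J$ denotes an all-ones matrix. A
\emph{compression} is a principal submatrix, with its indices listed in any
order. For a Hermitian matrix $H$, let $\Lambda_m(H)$ be the largest eigenvalue
among all its $m\times m$ compressions.

\begin{defn}[\cite{HP,BP}]
The {\bf $m$-erasure error} $e_m^\infty(F)$ is the maximum of $\|V^*DV\|$ over
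all diagonal projections $D$ of rank $m$. Equivalently,
$e_m^\infty(F)=\Lambda_m(P)$.
\end{defn}

We call a matrix {\bf hollow} if it is Hermitian with zero diagonal. The entries
of a hollow matrix $H$ have modulus at most $\Lambda_m(H)$. A hollow matrix with
unimodular off-diagonal entries is a {\bf Seidel matrix}. To {\bf switch} a
matrix is to conjugate it by a diagonal unitary. This does not change
$\Lambda_m$.

A frame is {\bf uniform} if its vectors have equal norms. In that case
$P=\gamma I+cQ$ with $Q$ hollow, and $e_m^\infty(F)=\gamma+c\Lambda_m(Q)$.
Since $P$ is a projection,
\begin{equation}\label{quad}
Q^2=(n-1)I+\mu Q,\qquad \mu=\frac{1-2\gamma}{c},\qquad \|Q\|\le\frac1c .
\end{equation}
The frame is an ETF exactly when $Q$ is a Seidel matrix. Conversely, a Seidel
matrix with two eigenvalues comes from an ETF, and $k$ is the multiplicity of
the positive one \cite[Theorem 3.3]{HP}.

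By the Schur product theorem, if $N$ is positive semidefinite, then so is
$(N_{ab}^r\overline{N_{ab}}{}^{\,s})$ for all integers $r,s\ge0$. We also use
the following standard form of graph limit theory; see \cite[Chapter 7]{Kal}.

\begin{thm}[Aldous--Hoover]\label{AH}
Let $(X_{ij})_{i\ne j\in\mathbb{N}}$ be an array of complex random variables.
Suppose that its law is invariant under finite permutations of $\mathbb{N}$, and
that subarrays on disjoint index sets are independent. Then it has the law of
$(g(\xi_i,\xi_j,\xi_{\{i,j\}}))_{i\ne j}$ for some measurable $g$, where all the
$\xi_i$ and $\xi_{\{i,j\}}$ are independent and uniform on $[0,1]$.
\end{thm}

When we consider a sequence of frames or matrices we suppress its index, and
limits refer to that sequence.

\section{Results}

For $p\in\{2,3,4\}$ put
\[
\Pi_p=\{z\in\mathbb{C}:z^p=-1\},\qquad \alpha=\pi/p,\qquad
\zeta=e^{i\alpha},\qquad \lambda=\lambda_{m,p}.
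\]

\begin{defn}
An ETF has {\bf type $p$} if its Seidel matrix can be switched so that all
off-diagonal entries lie in $\Pi_p$.
\end{defn}

The ETFs of type $2$ come from skew-symmetric conference matrices. For $n\ge4$
they are the non-trivial $3_c$-uniform frames of \cite[Theorem 3.10]{HS}. The
Seidel matrices of type $3$ are the negatives of the cube root Seidel matrices
studied in \cite{BPT}.

Every ETF satisfies $e_m^\infty(F)\le\gamma+(m-1)c$; see
\cite[Theorem 5.3]{BP} and \cite[Corollary 3.5]{HS}. We first improve this for
type $p$. Let $T_m(z)$ be the hollow $m\times m$ matrix with every entry above
the diagonal equal to $z$. For $p=2$ the next proposition is Pick's classical
inequality for skew-symmetric matrices; see \cite{GM} for the spectrum of
$T_m(i)$.

\begin{prop}\label{upper}
For $0<\psi\le\pi/2$,
\begin{equation}\label{eig}
\lmax\big(T_m(e^{\pm i\psi})\big)=\sin\psi\cot\frac\psi m-\cos\psi
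=\sum_{d=1}^{m-1}\cos\Big(\psi-\frac{2d\psi}{m}\Big).
\end{equation}
Every hollow matrix $H$ with entries in $\Pi_p\cup\{0\}$ satisfies
$\Lambda_m(H)\le\lambda_{m,p}$.
\end{prop}

\begin{proof}
Let $\tau=(\psi+\pi s)/m$ with $0\le s<m$, and let $w=e^{-2i\tau}$. Since
$w^m=e^{-2i\psi}$, the vector $(w^j)_{j=1}^m$ is an eigenvector of
$T_m(e^{i\psi})$ with eigenvalue
$e^{i\psi}\sum_{d=1}^{m-1}w^d=\sin\psi\cot\tau-\cos\psi$. These $m$ eigenvalues
are distinct, and $s=0$ gives the largest. Reversing the order of the indices
turns $T_m(z)$ into $T_m(\bar z)$. This proves (\ref{eig}).

For the second claim we may assume that $H$ is $m\times m$. Let
$y\in\mathbb{C}^m$. Permuting indices and switching by $p$th roots of unity
preserve the hypothesis on $H$. So we may assume $y_j=|y_j|e^{-i\theta_j}$ with
$0\le\theta_1\le\dots\le\theta_m<2\alpha$. For $j<l$, the maximum of
$\re(\bar y_jzy_l)$ over $z\in\Pi_p\cup\{0\}$ is then attained at $z=\zeta$.
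Hence $y^*Hy\le y^*T_m(\zeta)y\le\lambda\|y\|^2$. \qed
\end{proof}

The value in (\ref{eig}) is strictly decreasing in $\psi$ and strictly
increasing in $m$. In particular,
$\lambda_{m,2}<\lambda_{m,3}<\lambda_{m,4}<m-1$. We reserve
$v=(e^{-2ij\alpha/m})_{j=1}^m$ for the top eigenvector of $T_m(\zeta)$, and set
\[
\omega_{jl}=\bar v_j\zeta v_l=e^{i\alpha(1-2(l-j)/m)},\qquad
\omega_{lj}=\overline{\omega_{jl}}\qquad(j<l).
\]
With $\theta=\alpha(1-2/m)\in(0,\pi/2)$ we have
\begin{equation}\label{omega}
\sum_{l\ne j}\omega_{jl}=\lambda,\qquad \re\omega_{jl}\ge\cos\theta,\qquad
\omega_{12}=e^{i\theta},\qquad \omega_{1m}=e^{-i\theta}.
\end{equation}

The following three constructions are known. We verify them because the exact
phases matter.

\begin{exmp}\label{unitary}
Let $q\equiv2\pmod3$ be a prime power. There is an ETF of type $3$ with
$n=q^3+1$ and $k=q^2-q+1$ (compare \cite{FJMPW}).

Let $h$ be a nondegenerate Hermitian form on $\F_{q^2}^3$, and let $u_a$
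represent its $q^3+1$ isotropic points. Let $\chi$ be a multiplicative character
of $\F_{q^2}$ of order $3$. Put $S_{ab}=\chi(h(u_a,u_b))$ for $a\ne b$, and
$S_{aa}=0$. This is a Seidel matrix, because $\chi^q=\bar\chi$. Rescaling the
$u_a$ only switches it.

Given $a\ne b$, we may take $h(u,u')=u_1{u'_3}^q+u_2{u'_2}^q+u_3{u'_1}^q$,
$u_a=(1,0,0)$ and $u_b=(0,0,1)$, so that $S_{ab}=1$. The other isotropic points
are $(y,s,1)$ with $y\ne0$ and $y+y^q+s^{q+1}=0$. Each contributes $\chi(y)$ to
$(S^2)_{ab}$. There are $q+1$ choices of $s$ if $y+y^q\ne0$, and one otherwise.
In the latter case $y^2\in\F_q^*$, so $\chi(y)=1$. Hence $(S^2)_{ab}=-q(q-1)$.
Thus $Q=-S$ satisfies $Q^2=q^3I+q(q-1)Q$. Its eigenvalues are $q^2$ and $-q$,
and $\tr Q=0$ shows that the first has multiplicity $q^2-q+1$.

The first $(9,3)$-frame in \cite[Example 3.6]{HS} also has type $3$. The error
$0.6465\ldots$ computed there is $\frac13+\frac16\lambda_{3,3}$.
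\end{exmp}

\begin{exmp}\label{kasami}
Let $q=3^d$ and $k=q^2$. There are $\sqrt k$ orthonormal bases of $\mathbb{C}^k$
such that all inner products between different bases lie in $k^{-1/2}\Pi_3$.
This is the ternary Kasami construction. Fix a nontrivial additive character
$\chi$ of $\F_q$. For $a\in\F_q$, the $a$th basis consists of the functions
\[
y\mapsto q^{-1}\chi(ay^{q+1}+by+b^qy^q),\qquad b\in\F_{q^2},
\]
on $\F_{q^2}$. For $a\ne0$, completing the norm gives
\[
\sum_y\chi(ay^{q+1}+by+b^qy^q)=\chi(-b^{q+1}/a)\sum_y\chi(ay^{q+1})
=-q\,\chi(-b^{q+1}/a).
\]
The claim follows, since the values of $\chi$ are cube roots of unity.
\end{exmp}

\begin{exmp}\label{kerdock}
Let $k=2^d$ with $d$ odd. There are $k$ orthonormal bases of $\mathbb{C}^k$ such
that all inner products between different bases lie in $k^{-1/2}\Pi_4$. These
are the $\mathbb{Z}_4$-Kerdock bases \cite{CCKS}. For $a\in\F_k$, let $S_a$ be
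the symmetric $0/1$ matrix of the form $\tr(ayy')$ in a fixed basis of $\F_k$
over $\F_2$. The $a$th basis consists of the functions
\[
y\mapsto k^{-1/2}\,i^{\,y^TS_ay+2b^Ty},\qquad b\in\{0,1\}^d,
\]
on $\{0,1\}^d$. For $a\ne a'$, the matrix $S=S_a-S_{a'}$ is invertible modulo
$2$. The function $\phi(y)=y^TSy+2b^Ty\pmod 4$ depends only on $y$ modulo $2$,
and $\phi(y+y')-\phi(y)=\phi(y')+2y^TSy'$. Hence $|\sum_yi^{\phi(y)}|^2=2^d$.
A Gaussian integer of norm $2^d$ is a unit times $(1+i)^d$, so its argument is
an odd multiple of $\pi/4$.
\end{exmp}

Take $r\ge2$ of the bases in Example \ref{kasami} or \ref{kerdock}, and scale
them by $r^{-1/2}$. This gives a uniform frame with $n=rk$ and
$P=\gamma(I+k^{-1/2}H)$, where $H$ is hollow with entries in $\Pi_p\cup\{0\}$.
By Proposition \ref{upper},
\begin{equation}\label{mub}
e_m^\infty(F)\le\frac kn+\lambda_{m,p}\sqrt{\frac{n-1}{n-k}}\;c_{n,k}.
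\end{equation}
Our first theorem gives the matching lower bounds. It assumes neither
equiangularity nor equal norms.

\begin{thm}\label{asym}
Let $m\ge3$ and $p\in\{3,4\}$. Every sequence of $(n,k)$-frames with
$k\to\infty$ and $n/k^{(p-1)/2}\to\infty$ satisfies
\[
e_m^\infty(F)\ge\frac kn+\big(\lambda_{m,p}-o(1)\big)c_{n,k}.
\]
\end{thm}

\begin{cor}\label{phases}
Write $k/n+L_m(n,k)c_{n,k}$ for the minimum of $e_m^\infty$ over all
$(n,k)$-frames. Let $k\to\infty$, with $n$ a multiple of $k$.
\begin{enumerate}
\item If $k$ is a power of $9$, $n/k\to\infty$ and $n\le k^{3/2}$, then
$L_m(n,k)\to\lambda_{m,3}$.
\item If $k$ is an odd power of $2$, $n/k^{3/2}\to\infty$ and $n\le k^2$, then
$L_m(n,k)\to\lambda_{m,4}$.
\end{enumerate}
\end{cor}

The corollary is immediate from Theorem \ref{asym} and (\ref{mub}). For uniform
frames there is an exact statement.

\begin{thm}\label{exact}
For every $m\ge3$ there is an $\varepsilon>0$ with the following property. Let
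$F$ be a uniform $(n,k)$-frame with $\min(k,n-k)\ge1/\varepsilon$. Suppose that
either
\begin{enumerate}
\item $p=3$ and $n/k\ge1/\varepsilon$, or
\item $p=2$ and $|\langle f_a,f_b\rangle|\le(1+\varepsilon)c_{n,k}$ for all
$a\ne b$.
\end{enumerate}
Then
\[
e_m^\infty(F)\ge\frac kn+\lambda_{m,p}\,c_{n,k},
\]
with equality if and only if $F$ is an ETF of type $p$.
\end{thm}

In particular, for each $m$ and all large $q$, the frame in Example
\ref{unitary} minimizes $e_m^\infty$ among all uniform frames of its size.

Two lemmas are needed for Theorem \ref{asym}. The first solves a model problem
in which the entries of a matrix may be chosen freely from a set
$K\subset\mathbb{C}$. A {\bf $K$-matrix} is a hollow matrix whose entries above
the diagonal lie in $K$. Define the sets of monomials
\[
\mathcal{M}_2=\{|z|^2\},\qquad \mathcal{M}_3=\{|z|^2,z^2\},\qquad
\mathcal{M}_4=\{|z|^2,z^2,z^3,z|z|^2\}.
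\]

\begin{lem}\label{model}
Let $X$ be a bounded complex random variable with support $K$. Suppose that
$\E X=0$, $\E|X|^2\ge1$ and $\re\E f(X)\ge0$ for all $f\in\mathcal{M}_p$. If
every $m\times m$ $K$-matrix has largest eigenvalue at most $L$, then
$L\ge\lambda_{m,p}$. If $L=\lambda_{m,p}$, then $K$ contains $\zeta$ or
$\bar\zeta$.
\end{lem}

\begin{proof}
It suffices to treat $\E|X|^2=1$. Indeed, scaling then gives
$L\ge\lambda(\E|X|^2)^{1/2}$ in general, so $L=\lambda$ forces $\E|X|^2=1$.
Assume $L\le\lambda$. Put
\[
x=\re X,\qquad M=\max_{z\in K}|z|\ge1,\qquad u=\max_{z\in K}\re z\ge0.
\]
Let $m_1=\lfloor m/2\rfloor$, $m_2=m-m_1$ and $s=2m_1m_2/(m(m-1))>1/2$. Fill an
off-diagonal block with a point of $K$ of modulus $M$, and switch. This shows
that
\begin{equation}\label{block}
\lmax\begin{bmatrix}H_1&MJ\\MJ&H_2\end{bmatrix}\le L
\end{equation}
for all $K$-matrices $H_1,H_2$ of orders $m_1,m_2$. Take $H_j=T_{m_j}(z)$ with
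$\re z=u$ and test with the all-ones vector. This gives
$(u+M)/2\le(1-s)u+sM\le L/(m-1)<1$, and so
\begin{equation}\label{uM}
uM\le1 .
\end{equation}

\emph{Step 1. There is a probability measure on $K$ whose expectation $\E'$
satisfies}
\begin{equation}\label{tilt}
\E'x\ge\frac{\cos\alpha}{M},\qquad \E'|X|^2\ge\frac1{M^2}.
\end{equation}
For $p=2$ take $\E'=\E$. For $p\ge3$ put
$\tau=\E x^2=\frac12(1+\re\E X^2)\ge\frac12$.

For $p=3$, weight the law of $X$ by $(M+x)/M$. Then $\E'x=\tau/M\ge1/(2M)$.
Taking expectations in $(u-x)(M^2-|X|^2)\ge0$ gives $\E x|X|^2\ge-u(M^2-1)$.
By (\ref{uM}),
\[
\E'|X|^2\ge1-\frac{u(M^2-1)}{M}\ge\frac1{M^2}.
\]

For $p=4$, use the weight $(x+\sqrt\tau)^2/(2\tau)$. We have $\E x|X|^2\ge0$ and
$\E x^3=\frac14\re\E(X^3+3X|X|^2)\ge0$. Hence
\[
\E'x\ge\sqrt\tau\ge\cos\alpha,\qquad
\E'|X|^2\ge\frac12+\frac{\E x^2|X|^2}{2\tau}.
\]
This proves (\ref{tilt}) if $M^2\ge2$. Otherwise, take expectations in
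$(M^2-|X|^2)(|X|^2-x^2)\ge0$ and use $\E|X|^4\ge1$. We obtain
$\E x^2|X|^2\ge1-M^2+M^2\tau$. Since $2\tau\ge1$ and $1\le M^2\le2$, it follows
that $\E'|X|^2\ge(3-M^2)/2\ge1/M^2$.

\emph{Step 2. Inequality (\ref{block}) remains true for
$H_j=T_{m_j}(\zeta/M)$.}
Fix $L'>L$. We claim the following for all $h\ge1$ and $\beta\ge0$: if
$L'I-\beta J-H$ is positive definite for every $K$-matrix $H$ of order $h$, then
it is positive definite for $H=T_h(\zeta/M)$.

This is trivial for $h=1$. Let $h>1$, and note that $L'>\beta$. By (\ref{tilt}),
$\E'|\beta+X|^2\ge|\beta+\zeta/M|^2$, so some $z\in K$ has
$|\beta+z|\ge|\beta+\zeta/M|$. Fill the first row of $H$ with $z$ and take the
Schur complement of the $(1,1)$ entry. It follows that $L'I-\beta'J-H'$ is
positive definite for every $K$-matrix $H'$ of order $h-1$, where
\[
\beta'=\beta+\frac{|\beta+\zeta/M|^2}{L'-\beta}
\le\beta+\frac{|\beta+z|^2}{L'-\beta}.
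\]
By induction, $L'I-\beta'J-T_{h-1}(\zeta/M)$ is positive definite. This is the
Schur complement of $L'I-\beta J-T_h(\zeta/M)$, so the claim holds.

Now subtract the matrix in (\ref{block}) from $L'I$ and eliminate the second
block. What remains is $L'I-\beta J-H_1$, with
$\beta=M^2\mathbf{1}^*(L'I-H_2)^{-1}\mathbf{1}\ge0$. So for every $H_2$, the
claim lets us replace $H_1$ by $T_{m_1}(\zeta/M)$. We then replace $H_2$ in the
same way, and let $L'\downarrow L$.

\emph{Step 3.} Switch the resulting matrix so that its upper right block is
$M\zeta J$, and test it with $v$. With $t=\alpha/m$, this gives
\begin{equation}\label{kappa}
L\ge\frac{\lambda-\kappa}{M}+\kappa M,\qquad
\kappa=\frac2m\sum_{j\le m_1<l}\re\omega_{jl}
=\frac{2\sin(m_1t)\sin(m_2t)}{m\sin^2t}.
\end{equation}
The function $\log(\sin y/y)$ is concave on $(0,\pi)$. Hence
\[
\frac{\sin(m_1t)\sin(m_2t)}{m_1m_2}\ge\frac{\sin t\,\sin((m-1)t)}{m-1}.
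\]
Since $\lambda=\sin((m-1)t)/\sin t$, we get $\kappa\ge s\lambda>\lambda/2$. So
the lower bound in (\ref{kappa}) equals $\lambda$ if $M=1$ and exceeds $\lambda$
if $M>1$. We conclude that $L=\lambda$ and $M=1$.

Thus $K$ lies on the unit circle. By (\ref{tilt}) it contains a point
$e^{i\psi}$ with $|\psi|\le\alpha$. If $|\psi|<\alpha$, then
$\lmax(T_m(e^{i\psi}))>\lambda$, which is impossible. \qed
\end{proof}

The second lemma finds the model problem inside a large matrix. Let $R$ be
hollow, let $x=(x_a)$ be a probability vector on its indices, and let $f$ be one
of our monomials. We write $R[f]$ for the Hermitian matrix
$(\sqrt{x_ax_b}\,f(R_{ab}))$.

\begin{lem}\label{limit}
Consider a sequence of such pairs $(R,x)$ with $\max_ax_a\to0$ and
$\limsup\Lambda_m(R)\le L<\infty$. Suppose that
\begin{enumerate}
\item[(i)] $\|R[z]\|\to0$;
\item[(ii)] $\liminf\lambda_{\min}(R[f])\ge0$ for all $f\in\mathcal{M}_p$;
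\item[(iii)] $\liminf\sum_{a,b}x_ax_b|R_{ab}|^2\ge1$.
\end{enumerate}
Then $L\ge\lambda_{m,p}$. If $L=\lambda_{m,p}$, then along a subsequence the
matrices $R$ have compressions converging to $T_m(\zeta)$.
\end{lem}

\begin{proof}
Draw indices $a_1,a_2,\dots$ independently from $x$. The entries of $R$ are
bounded, so along a subsequence the arrays $(R_{a_ia_j})$ converge in law to a
hollow array $(X_{ij})$. Theorem \ref{AH} applies to it. Given the $\xi_i$, the
entries $X_{ij}$ with $i<j$ are therefore independent, with laws
$\nu_{\xi_i\xi_j}$. Here $\nu_{st}$ is the law of $g(s,t,\cdot)$.

Let $\Sigma$ be the support of the law of $(X_{ij})_{i,j\le m}$. The indices
$a_1,\dots,a_m$ are distinct with probability tending to $1$. So every matrix in
$\Sigma$ is a limit of compressions of the matrices $R$, and has largest
eigenvalue at most $L$. By conditional independence, the following holds almost
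surely.
\begin{quote}
$(*)$ For all $i_1<\dots<i_m$, the set $\Sigma$ contains every hollow matrix
whose $(j,l)$ entry lies in $\operatorname{supp}\nu_{\xi_{i_j}\xi_{i_l}}$ for
all $j<l$.
\end{quote}

Regard the bounded Hermitian kernel $W_f(s,t)=\int f\,d\nu_{st}$ as an operator
on $L^2[0,1]$. For $r\ge3$,
\[
\tr W_f^r=\E f(X_{12})f(X_{23})\cdots f(X_{r1})=\lim\tr R[f]^r .
\]
The Hilbert--Schmidt norms of the $R[f]$ are bounded. So (i) gives
$\tr W_z^4=0$, that is, $W_z=0$. Similarly, for $f\in\mathcal{M}_p$, (ii) gives
$\tr(W_f^3h(W_f)^2)\ge0$ for every real polynomial $h$. By uniform approximation
this holds for continuous $h$, so $W_f$ is positive semidefinite.

Let $W_f(s,t)=\sum_r\sigma_r\phi_r(s)\overline{\phi_r(t)}$ be its spectral
expansion. For any interval $B$, averaging over $B\times B$ gives
\[
\sum_r\sigma_r\Big|\frac1{|B|}\int_B\phi_r\Big|^2\le\|W_f\|_\infty .
\]
By Lebesgue differentiation and Fatou's lemma,
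$u_f(s)=(\sqrt{\sigma_r}\phi_r(s))_r$ is an essentially bounded function with
values in $\ell^2$. Thus $W_f(s,t)=\langle u_f(s),u_f(t)\rangle$ almost
everywhere. By (iii), $\|\int u_{|z|^2}\|\ge1$. Hence the support of the law of
$u=(u_f)_{f\in\mathcal{M}_p}$ contains a point $u^0$ with
$\|u^0_{|z|^2}\|\ge1$.

Fix a realization of $(\xi_i)$ such that $(*)$ holds, the kernel identities
above hold at all pairs $(\xi_i,\xi_j)$ with $i\ne j$, and $u^0$ is a
subsequential limit of $u(\xi_i)$. By a diagonal argument, we may pass to a
subsequence of the $\xi_i$ for which $u(\xi_i)\to u^0$ and the iterated weak
limit
\[
\nu=\lim_{i\to\infty}\lim_{j\to\infty}\nu_{\xi_i\xi_j}
\]
exists. Then $\int z\,d\nu=0$, and $\int f\,d\nu=\|u^0_f\|^2$ for
$f\in\mathcal{M}_p$. So $\nu$ satisfies the moment conditions of Lemma
\ref{model}.

Let $K=\operatorname{supp}\nu$. Choosing $i_1,\dots,i_m$ successively large, we
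can make all the measures in $(*)$ as close to $\nu$ as we like. Any given point
of $K$ is then close to each of their supports. Since $\Sigma$ is closed, it
contains every $m\times m$ $K$-matrix. Both claims now follow from Lemma
\ref{model}, after reversing the order of the indices if necessary. \qed
\end{proof}

\begin{proof}[of Theorem \ref{asym}]
Suppose not. Then along a subsequence $e_m^\infty(F)\le\gamma+L'c$, for some
constants $0<L'<L<\lambda$. In particular $P_{aa}\le\gamma+L'c$. Put
\[
w_a=\frac{\gamma+Lc-P_{aa}}{Lc}\ge1-\frac{L'}{L},\qquad x_a=\frac{w_a}{n},
\qquad N_{ab}=\frac{P_{ab}}{c\sqrt{w_aw_b}} .
\]
Since $\tr P=k$, the $x_a$ sum to $1$. Let $R$ be $N$ with its diagonal replaced
by zeros. With $\Delta=\operatorname{diag}(w_a)$,
\[
(\gamma+Lc)I-P=c\,\Delta^{1/2}(LI-R)\Delta^{1/2}.
\]
Hence $\Lambda_m(R)\le L$.

We check the other hypotheses of Lemma \ref{limit}. Since $n/k\to\infty$, both
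$cn$ and $\gamma/c$ are asymptotic to $\sqrt k$. So
$\max_ax_a=O(\sqrt k/n)\to0$. The matrix $R[z]$ is the off-diagonal part of
$P/(cn)$, which gives (i). Let $f\in\mathcal{M}_p$ have degree $d$, so that
$2\le d\le p-1$. The matrix $(f(N_{ab}))$ is positive semidefinite, and
therefore
\[
\lambda_{\min}(R[f])\ge-\max_ax_aN_{aa}^d
=-\max_a\frac{(P_{aa}/c)^d}{n\,w_a^{d-1}}\ge-O\Big(\frac{k^{d/2}}{n}\Big).
\]
This gives (ii). Finally, (iii) follows from
\[
\sum_{a,b}x_ax_b|R_{ab}|^2=\frac{k-\sum_aP_{aa}^2}{(cn)^2}
\ge\frac{k(1-\gamma-Lc)}{(cn)^2}\to1 .
\]
Lemma \ref{limit} yields $L\ge\lambda$, a contradiction. \qed
\end{proof}

For Theorem \ref{exact} we need three more lemmas. From now on $p\in\{2,3\}$.
Let $T[z]$ be the matrix $T_m(\zeta)$ with its $(1,2)$ and $(2,1)$ entries
replaced by $z$ and $\bar z$.

\begin{lem}\label{pair}
There are constants $\beta,C>0$, depending only on $m$ and $p$, such that if
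$0\le\eta\le1$ and $\lmax(T[z])\le\lambda+\eta$, then
\[
\Psi(z):=|z|^2-1+2\beta(\re z-\cos\alpha)\le C\eta .
\]
\end{lem}

\begin{proof}
We have $\lmax(T_{m-2}(\zeta))<\lambda$. So
$\beta(L)=\mathbf{1}^*(LI-T_{m-2}(\zeta))^{-1}\mathbf{1}$ is positive and smooth
for $L\ge\lambda$. Eliminating the last $m-2$ indices shows that $LI-T[z]$ is
positive semidefinite if and only if $|z+\beta(L)|\le L-\beta(L)$. Put
$\beta=\beta(\lambda)$. Since $\lambda I-T[\zeta]$ is singular,
$|\zeta+\beta|=\lambda-\beta$. Taking $L=\lambda+\eta$ gives
$|z+\beta|\le|\zeta+\beta|+O(\eta)$. Now square both sides. \qed
\end{proof}

We write $\E_b$ for the average over an index $b$. For a hollow $n\times n$
matrix $Q$, put
\[
\delta(Q)=\max_a\frac1n\sum_{b\ne a}\operatorname{dist}(Q_{ab},\Pi_p).
\]

\begin{lem}\label{stable}
Consider a sequence of uniform frames with $\min(k,n-k)\to\infty$ and
$\limsup\Lambda_m(Q)\le\lambda_{m,p}$. If $p=3$, assume $n/k\to\infty$. If
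$p=2$, assume $\max|Q_{ab}|\to1$. Then the matrices $Q$ can be switched so that
$\delta(Q)\to0$.
\end{lem}

\begin{proof}
The entries of $Q$ are bounded and $cn\to\infty$. So (\ref{quad}) gives
\begin{equation}\label{pseudo}
\sum_b|Q_{ab}|^2=n-1,\qquad\|Q\|=o(n),\qquad\max_{a\ne b}|(Q^2)_{ab}|=o(n).
\end{equation}
For $f\in\mathcal{M}_p$, the least eigenvalue of $(f(Q_{ab}))$ is at least
$-o(n)$. For $p=3$ this follows from the Schur product theorem, since
$(\gamma/c)^2\sim k=o(n)$. For $p=2$ it holds because $(|Q_{ab}|^2)-J$ has
absolute row sums $o(n)$. The all-ones vector is an eigenvector of
$(|Q_{ab}|^2)$ with eigenvalue $n-1$. So in both cases the least eigenvalue of
$(|Q_{ab}|^2)-J$ is also at least $-o(n)$.

It follows that Lemma \ref{limit} applies, with uniform weights and $L=\lambda$,
to the compressions of $Q$ to any sets $U$ with $|U|/n$ bounded below. Thus,
along a further subsequence of any given one,
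\begin{equation}\label{rich}
\text{such sets $U$ contain compressions converging to } T_m(\zeta).
\end{equation}

\emph{(a) We have $\max_a\E_t\big||Q_{at}|^2-1\big|\to0$.}
Otherwise, by (\ref{pseudo}), there is an $\epsilon>0$ such that, along a
subsequence, some row $a$ has $\epsilon n$ entries of modulus at least
$1+\epsilon$. Fix a small $\eta>0$. By pigeonholing, there is a set $U$ of
density bounded below on which $Q_{at}$ is within $\eta$ of a constant $y$ with
$|y|\ge1+\epsilon$. Take $a$ followed by $m-1$ indices from (\ref{rich}). Switch
$a$ so that $y$ becomes $|y|\zeta$, and test with $v$. By (\ref{omega}),
\[
\Lambda_m(Q)\ge\lambda+2\epsilon\lambda/m-O(\eta)-o(1).
\]
This is a contradiction for small $\eta$.

\emph{(b) Put $z_{abt}=Q_{ab}Q_{bt}Q_{ta}$. For each $\epsilon>0$, only $o(n)$
indices $t$ satisfy $\Psi(z_{abt})>\epsilon$, uniformly in $a\ne b$.}
Suppose not, and fix a small $\eta>0$. By (a) and pigeonholing, along a
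subsequence there is a set $U$ of such indices $t$, of density bounded below, on
which $Q_{at}$ and $Q_{bt}$ are within $\eta$ of unimodular constants $y$ and
$y'$. Take $a,b$ followed by $m-2$ indices from (\ref{rich}). Switch $a$ and $b$
so that $y$ and $y'$ become $\zeta$. The compression is then within
$O(\eta)+o(1)$ of $T[z_{abt}]$ for any $t\in U$. For small $\eta$ this
contradicts Lemma \ref{pair}.

\emph{(c) We have $\max_a\E_{b,t}|z_{abt}^p+1|\to0$.}
Choose any index $a$ for each frame, and let $z$ be a subsequential limit in law
of $z_{abt}$ for uniformly random $b,t$. Put $x=\re z$. By (a) and (b), $|z|=1$
and $x\le\cos\alpha$. Also $\E z=0$, because $\|Q\|=o(n)$. For $p=2$ this forces
$x=0$. For $p=3$, the number $n^2\E_{b,t}z_{abt}^2$ is the quadratic form of
$(Q_{bt}^2)$ at the bounded vector $(Q_{ta}^2)_t$, where the squares are
entrywise. So $\E z^2\ge0$, and hence $\E x^2\ge1/2$. The nonnegative variable
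$(\frac12-x)(1+x)$ then has mean $\frac12-\E x^2\le0$, so $x\in\{\frac12,-1\}$.
In both cases $z\in\Pi_p$.

Finally, put $S_{ab}=-(Q_{ab})^p$. By (c), $S_{ab}S_{bt}S_{ta}\to1$ in mean over
$(b,t)$, uniformly in $a$. Switch $Q$ so that the first row of $S$ is
nonnegative. Taking $a=1$ and using (a) gives $\E_{b,t}|S_{bt}-1|\to0$. For
general $a$ it follows that $\E_{b,t}|S_{ab}\overline{S_{at}}-1|\to0$, uniformly
in $a$. So there are unimodular $y_a$ with $\max_a\E_b|S_{ab}-y_a|\to0$, and
necessarily $\E_a|y_a-1|\to0$. Switching $Q$ by $p$th roots of the $\bar y_a$
replaces $S_{ab}$ by $\bar y_aS_{ab}y_b$. After this,
$\max_a\E_b|S_{ab}-1|\to0$, and so $\delta(Q)\to0$. \qed
\end{proof}

This already shows that Examples \ref{unitary} and \ref{kasami} reach the end of
the first regime.

\begin{cor}
If a sequence of uniform frames with $k\to\infty$ and $n/k\to\infty$ satisfies
$e_m^\infty(F)\le k/n+(\lambda_{m,3}+o(1))c_{n,k}$, then $n\le(1+o(1))k^{3/2}$.
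\end{cor}

\begin{proof}
After switching as in Lemma \ref{stable},
$\sum_{a,b}(Q_{ab})^3=-(1+o(1))n^2$. The Schur product theorem gives
$n(\gamma/c)^3+\sum_{a,b}(Q_{ab})^3\ge0$, and $\gamma/c\sim\sqrt k$. \qed
\end{proof}

Let $Z$ be a Seidel matrix with off-diagonal entries in $\Pi_p$. Call a tuple
$(a_1,\dots,a_m)$ of distinct indices {\bf extremal} if the corresponding
compression of $Z$ can be switched to $T_m(\zeta)$. Equivalently,
$Z_{a_1a_j}Z_{a_ja_l}Z_{a_la_1}=\zeta$ whenever $2\le j<l\le m$.

\begin{lem}\label{count}
Consider a sequence of such matrices with $n\to\infty$, $\|Z\|=o(n)$ and
$\max_{a\ne b}|(Z^2)_{ab}|=o(n)$. Let $a_1,\dots,a_m$ be independent uniform
indices. Let $\mathcal{I}$ be the indicator that they form an extremal tuple,
and put $p_0=p^{-\binom{m-1}{2}}$. Let $\Phi$ be a product of two uniformly
bounded functions, each depending on a single pair $(a_j,a_l)$. Then, with
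uniform error terms:
\begin{enumerate}
\item[(i)] $\E\,\mathcal{I}\Phi=p_0\E\Phi+o(1)$;
\item[(ii)] the same holds conditionally on $a_1=a$, if both pairs involve
$a_1$;
\item[(iii)] $\E(\mathcal{I}\mid a_j=a,\ a_l=b)=p_0+o(1)$ whenever $j\ne l$ and
$a\ne b$.
\end{enumerate}
\end{lem}

\begin{proof}
Repeated indices have probability $O(1/n)$. For distinct indices,
\[
\mathcal{I}=\prod_{2\le j<l\le m}\frac1p\sum_{s=0}^{p-1}
\big(\bar\zeta\,Z_{a_1a_j}Z_{a_ja_l}Z_{a_la_1}\big)^s .
\]
The term with all $s=0$ equals $p_0$. Every other term is a constant times
$\prod_{j<l}(Z_{a_ja_l})^{s_{jl}}$, where, with $s_{lj}=-s_{jl}$, we have
$\sum_{l\ne j}s_{jl}=0$ for each $j$. So the pairs with
$s_{jl}\not\equiv0\pmod p$ form a nonempty graph $\Gamma$ with no vertex of
degree one. In particular $\Gamma$ contains a cycle. Since $p\le3$, the factor
on each edge of $\Gamma$ is $Z_{a_ja_l}$ or its conjugate, up to a fixed sign.

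Suppose an edge of $\Gamma$ has no conditioned endpoint and is not one of the
pairs in $\Phi$. Average over its two endpoints first. The remaining factors
split as a bounded function of one endpoint times a bounded function of the
other, so the term contributes $O(\|Z\|/n)=o(1)$. Such an edge exists in cases
(i) and (ii). If none exists in case (iii), then some vertex $h\ne j,l$ is
adjacent in $\Gamma$ to exactly $j$ and $l$. Averaging over $a_h$ then gives a
factor of modulus $|(Z^2)_{ab}|/n=o(1)$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{exact}]
An ETF of type $p$ has $\Lambda_m(Q)\le\lambda$ by Proposition \ref{upper}. So
it suffices to prove the following. In any sequence as in Lemma \ref{stable}
with $\Lambda_m(Q)\le\lambda$, all but finitely many frames are ETFs of type $p$
with $\Lambda_m(Q)=\lambda$.

Switch each $Q$ so that $\delta=\delta(Q)$ is as small as possible. By Lemma
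\ref{stable}, $\delta\to0$. Let $Z$ be a Seidel matrix in which each
off-diagonal $Z_{ab}$ is a point of $\Pi_p$ nearest to $Q_{ab}$. The absolute
row sums of $Q-Z$ are at most $n\delta$, so (\ref{pseudo}) shows that Lemma
\ref{count} applies to $Z$. In particular, extremal tuples eventually exist. If
$\delta=0$, then $Q=Z$ and $\Lambda_m(Q)=\lambda$, as required. We therefore
assume that $\delta>0$ along a subsequence, and derive a contradiction.

For $a\ne b$ write
\[
Q_{ab}=Z_{ab}(1+E_{ab}),\qquad \rho_{ab}=|Q_{ab}|^2-1=2\re E_{ab}+|E_{ab}|^2,
\]
and put $E_{aa}=\rho_{aa}=0$. Then $E$ is Hermitian, and for every $a$ we have
$\E_b|E_{ab}|\le\delta$ and $\E_b\rho_{ab}=0$. On an extremal tuple, $Q$ can be
switched to have entries $\zeta(1+E_{a_ja_l})$ above the diagonal. Testing with
$v$ gives
\begin{equation}\label{linear}
\sum_{j<l}\re(\omega_{jl}E_{a_ja_l})\le0\qquad\text{on every extremal tuple.}
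\end{equation}

\emph{Step 1. There is a constant $C_0>0$ such that, for all $a\ne b$ and
$j<l$,}
\begin{equation}\label{point}
\re(\omega_{jl}E_{ab})\le C_0\delta,\qquad \rho_{ab}\le C_0\delta,\qquad
|E_{ab}|\le C_0(\delta+|\rho_{ab}|).
\end{equation}
By Lemma \ref{count}(iii) and Markov's inequality, there is an extremal tuple
with $a_j=a$ and $a_l=b$ in which $|E|=O(\delta)$ on all other pairs. The first
bound now follows from (\ref{linear}).

For the other two, write $1+E_{ab}=re^{-i\phi}$ with $|\phi|\le\alpha$.
Interchanging $a$ and $b$ if necessary, assume $\phi\ge0$. Use a tuple as above
with $(j,l)=(1,2)$. It gives
$\lmax(T[re^{i(\alpha-\phi)}])\le\lambda+O(\delta)$. By Lemma \ref{pair},
\[
(r-1)(r+1+2\beta\cos\alpha)+2\beta r\big(\cos(\alpha-\phi)-\cos\alpha\big)
\le O(\delta).
\]
By concavity, $\cos(\alpha-\phi)-\cos\alpha\ge\phi(1-\cos\alpha)/\alpha$. Hence
$r\le1+O(\delta)$ and $r\phi=O(\delta+|r-1|)$. Since $|E_{ab}|\le|r-1|+r\phi$
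and $|r-1|\le|\rho_{ab}|$, this proves (\ref{point}).

\emph{Step 2. Truncation.} Put $C_1=C_0\binom m2/\cos\theta$ and
$C_2=C_0(1+C_0+2C_1)$. Call a pair \emph{bad} if $|E_{ab}|>C_2\delta$. By
(\ref{point}), a bad pair has $\rho_{ab}<-2C_1\delta$. Define a bounded
Hermitian matrix $H$ by setting $H_{ab}=-C_1$ on bad pairs and
$H_{ab}=E_{ab}/\delta$ elsewhere. For all $a,b$,
\begin{equation}\label{rho}
\frac{\rho_{ab}}{2\delta}\le\re H_{ab}+\frac{C_2^2\delta}{2}.
\end{equation}
Inequality (\ref{linear}) holds with $H$ in place of $E$. Indeed, a bad pair
contributes at most $-C_0\binom m2$, and every other pair at most $C_0$.

Put $g_a=\E_b\im H_{ab}$, so that $\E_ag_a=0$, and let
\[
G_{ab}=H_{ab}-i(g_a-g_b).
\]
Then $G$ is bounded and Hermitian. Its row means are real, and by (\ref{rho})
they are at least $-o(1)$. By (\ref{omega}), $\sum_{l\ne j}\im\omega_{jl}=0$ for
each $j$. So passing from $H$ to $G$ does not change the sum in (\ref{linear}).

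\emph{Step 3. We have $\max_a\E_b|G_{ab}|^2\to0$.}
For independent uniform indices, put $Y_{jl}=\re(\omega_{jl}G_{a_ja_l})$ and
$Y=\sum_{j<l}Y_{jl}$. Choose a constant $C$ with $|Y|\le C$. On extremal tuples
$Y\le0$, so $Y^2+CY\le0$ there. Expanding and applying Lemma \ref{count}(i)
gives
\[
\E(Y^2+CY)\le o(1).
\]
We have $\E Y\ge-o(1)$. The product of two different $Y_{jl}$ has nonnegative
mean. To see this, condition on their common index, if there is one. The
conditional mean is the square of a row mean of $G$, or of its overall mean,
times two positive factors of the form $\re\omega_{jl}$. It follows that
$\sum_{j<l}\E Y_{jl}^2\to0$. Since $\omega_{12}=e^{i\theta}$ and
$\omega_{1m}=e^{-i\theta}$ are linearly independent over $\mathbb{R}$, we get
$\E_{a,b}|G_{ab}|^2\to0$.

Now condition on $a_1=a$. By what we have just proved, the terms $Y_{jl}$ with
$j\ge2$ tend to $0$ in mean. So $Y'=\sum_{l\ge2}Y_{1l}$ satisfies
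$\E\,\mathcal{I}(Y'^2+CY')\le o(1)$, uniformly in $a$. By Lemma
\ref{count}(ii), $\E(Y'^2+CY')\le o(1)$. The same argument as before now gives
$\E_b|G_{ab}|^2\to0$, uniformly in $a$.

\emph{Step 4. A better switching.} All estimates here are uniform in the row
$a$. Since $\re G=\re H$, Step 3 shows that each row has $o(n)$ bad pairs. With
(\ref{rho}), it also shows that $\E_b\max(\rho_{ab},0)=o(\delta)$. As
$\E_b\rho_{ab}=0$, we get $\E_b|\rho_{ab}|=o(\delta)$. By (\ref{point}), the sum
of $|E_{ab}|$ over the bad pairs in a row is $o(n\delta)$.

Let $Q'_{ab}=e^{-i\delta g_a}Q_{ab}e^{i\delta g_b}$. On a bad pair,
$|Q'_{ab}-Z_{ab}|\le|E_{ab}|+O(\delta)$. On any other pair with $a\ne b$,
\[
|Q'_{ab}-Z_{ab}|=\big|(1+\delta H_{ab})e^{-i\delta(g_a-g_b)}-1\big|
\le\delta|G_{ab}|+O(\delta^2).
\]
Thus $\delta(Q')=o(\delta)$. This contradicts the minimality of $\delta$. \qed
\end{proof}

Some cases remain open. We have not determined the optimum over all frames when
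the redundancy is bounded, or when $n/k^{3/2}$ tends to a finite limit greater
than $1$. We have shown that Theorem \ref{asym} is sharp only in the dimensions
of our examples, and the proof of Theorem \ref{exact} gives no explicit value of
$\varepsilon$.

The results have a geometric meaning. The argument of the triple product
$P_{ab}P_{bt}P_{ta}$ is the geometric phase of the triangle formed by three
frame lines. For an ETF, a set of erasures does the most harm when all its
triangles have phase zero, since the lost vectors can then be made to reinforce
one another. In a frame of type $p$, every phase stays at least $\pi/p$ away
from zero. A gap of $\pi/2$ is available at redundancy two, a gap of $\pi/3$ up
to $n=k^{3/2}$, and a gap of $\pi/4$ up to $n=k^2$. Theorem \ref{asym} says
that, at large redundancy, no choice of lengths, angles and phases does
asymptotically better.

\end{document}
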